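\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Cal}{\operatorname{CalErr}}
\newcommand{\V}{\mathsf V}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{How Far Below $\sqrt{JT}$?\\ Sharp Rates for Piecewise-Stationary Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online calibration when the outcome mean is constant on each of $J\le T^{1/3}$ unknown segments. Huang, Morgenstern, Roth, and Zhang obtain error $\widetilde O(\sqrt{JT})$, and we determine how far this can be improved. Once $u=\log_2(\log T/\log J)$ exceeds a constant, the minimax error is
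\[
\sqrt{JT}\cdot J^{-1/(u+\Theta(\log u))}
\]
up to polylogarithmic factors. The rate $\sqrt{JT}$ is optimal up to such factors exactly when $\log J=O((\log\log T)^2)$. It is polynomially suboptimal whenever $J$ is a fixed power of $T$, and yet the exponent $1/2$ on $J$ cannot be replaced by a smaller constant. The upper bound is attained by a deterministic polynomial-time forecaster that does not know $J$. The lower bound applies to randomized forecasters that are told the current mean. The main step is to show that nested binary search is an asymptotically optimal attack in the sign preservation game with many more cells than moves.
\end{abstract}

\section{Introduction}

A forecaster is calibrated if, for each value $p$ that it predicts, the outcomes on those rounds average to about $p$ \cite{dawid}. Foster and Vohra \cite{fv} showed that a randomized forecaster can achieve this on every outcome sequence. The cumulative error depends on the environment. It is $\widetilde\Theta(\sqrt T)$ for i.i.d.\ outcomes. Against an unrestricted adversary it is $T^{\gamma^*+o(1)}$, for a constant known only to satisfy $0.58008<\gamma^*<0.60791$ \cite{noarov}.

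Huang, Morgenstern, Roth, and Zhang \cite{hmrz} give an algorithm that adapts to environments between these extremes. Their leading example is a mean that is constant on each of $J$ segments, for which their Corollary 2 gives error $\widetilde O(\min\{\sqrt{JT},T^{2/3}\})$. The rate $\sqrt{JT}$ is natural: a segment of length $T/J$ carries noise of order $\sqrt{T/J}$, and there are $J$ segments. But their tightness theorem relies on a family of groups, so it does not apply to this marginal bound. Worst-case results do not settle the matter either, since $\sqrt{JT}$ is already below $T^{\gamma^*}$ for $J\le T^{0.16}$. This leaves a basic question:
\begin{quote}
\emph{Must a calibrated forecaster pay for the noise of every stationary segment? If not, what fraction of $\sqrt{JT}$ is unavoidable?}
\end{quote}

We show that the unavoidable fraction is about $2^{-j}$, where
\[
j=\frac{\log J}{\log(\log T/\log J)} .
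\]
(Throughout, $\log$ is to base two.) This is roughly the number of binary searches that must be nested inside one another to visit $J$ means at resolution $T^{-\Theta(1)}$. Nature can preserve half of the error at each level of nesting. Our main result is a forecaster that cancels essentially the other half, against every strategy of Nature. For $J=T^a$ and small $a$, the minimax exponent of $T$ is therefore
\[
\frac12+\frac a2-\frac{a}{\log(1/a)+\Theta(\log\log(1/a))}.
\]

Our forecaster deliberately predicts a little above or below its estimate of the mean. This steers its error toward one sign, and the error can be cancelled if the mean later moves in the appropriate direction. A hierarchy of exponential-weights learners, one for each time scale, chooses how to steer. Each learner saves a factor of nearly two, and a telescoping argument lets the learners share the $O(\log T)$ bits that describe a mean.

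\subsection{Related Work}

The $\widetilde O(\sqrt{JT})$ bound is due to Huang et al.\ \cite{hmrz}. Liu, Luo, and Ratliff \cite{llr} also obtain it, using stationarity tests and doubling; we use both devices. Huang et al.\ later studied instance-adaptive multiclass multicalibration \cite{hmrz2}. To our knowledge, the best previous upper bound for our problem is the minimum of $\widetilde O(\sqrt{JT})$ and the unrestricted rate.

Qiao and Valiant \cite{qv} introduced the sign preservation game and used a recursive composition of binary searches to prove the first lower bound above $\sqrt T$. Dagan et al.\ \cite{dagan} gave an oblivious adversary based on conditional survival probabilities. They also broke the $T^{2/3}$ barrier by steering errors and cancelling them later. Our lower bound retunes these two constructions for a budget of $J$ segments. We include a short proof, but the principal contribution is the matching upper bound.

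Subsequent work gave efficient forecasters and better exponents for unrestricted means \cite{zhang,df,narrow,exponent}. Closest to us is Noarov \cite{noarov}, who characterizes $\gamma^*$ through a weighted record game and multiplies weights across resolutions. We use that game, and our weights are also products. We contribute a strategy that is sharp when the cells greatly outnumber the moves. We also give a reduction that makes only $O(J)$ moves although the change points are hidden and adaptive.

Our learners use exponential weights \cite{fs}. Frequently visited means are handled by a derandomized form of Foster's rule of mixing two adjacent predictions \cite{foster}. Deterministic calibration is impossible for unrestricted sequences \cite{oakes}, so the bound on the number of segments is essential to that step.

\section{Piecewise-Stationary Calibration and Steered Errors}

\subsection{Protocol and Error Notion}

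We use the context-free protocol of \cite{hmrz}. In round $t\in[T]$ the forecaster announces a distribution and privately draws $p_t\in[0,1]$ from it. Nature produces $y_t\in[0,1]$, which may depend on the past and on the distribution but not on the draw. Let $\mu_t$ be the conditional mean of $y_t$ given the past and the announced distribution. The means have \emph{at most $J$ segments} if $\mu_{t+1}\ne\mu_t$ for at most $J-1$ values of $t$. Both the change points and the values may be chosen adaptively.

\begin{definition}[Calibration error and minimax value]
Let
\[
\Cal(T):=\sum_{p}\Bigl|\sum_{t:p_t=p}(y_t-p)\Bigr|,
\qquad
\V(T,J):=\inf\,\sup\,\E[\Cal(T)].
\]
The infimum is over forecasters. The supremum is over strategies of Nature whose means almost surely have at most $J$ segments.
\end{definition}

An \emph{account} is a set of rounds with a common prediction $p$, called its value. Its \emph{balance} is the sum of $y_t-p$ over these rounds. If we partition the rounds into accounts, then $\Cal(T)$ is at most the sum of the absolute balances. Our algorithm may compute values outside $[0,1]$, and it clips them before announcing them. All terms in such an account have the same sign, and clipping moves each toward zero. It therefore suffices to bound the unclipped balances.

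\subsection{The record game}

\begin{definition}[Weighted record game \cite{noarov}]
On move $s$, an adversary picks a cell $x_s\in\{0,\dots,k-1\}$ and the player replies with a weight $\lambda_s>0$. Move $s$ is a \emph{low record} if all later cells are strictly larger than $x_s$. It is a \emph{high record} if they are all strictly smaller. The payoff of the sequence played so far is
\[
\sum_{s\text{ a low record}}\lambda_s+\sum_{s\text{ a high record}}\lambda_s^{-1}.
\]
\end{definition}

Fix a sufficiently large absolute constant $u_0$. For $k,H\ge2$ write
\[
u(k,H):=\log\frac{\log k}{\log H},\qquad
\bar u(k,H):=\max\{u_0,u(k,H)\},\qquad
\psi(k,H):=\frac1{\bar u+7\log\bar u}.
\]

\begin{lemma}[Record game with few moves]\label{lem:game}
For integers $k,H\ge2$, set
\[
m:=\lceil2^{\bar u+1}\bar u^5\rceil,\qquad
j:=\Bigl\lfloor\frac{\log H}{\log m+6}\Bigr\rfloor,\qquad
\rho:=8\bar u\,H^{-\psi(k,H)}.
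\]
Then $\rho\ge2^{-j}$, and a deterministic player using weights in $[2^{-j},2^j]$ can keep the payoff at most $\rho m^j$ throughout the first $m^j$ moves. It takes time polynomial in $k$ and $H$.
\end{lemma}

The player is constructed in Section~\ref{sec:game}.

\subsection{The general algorithm}

The forecaster makes one \emph{run} for each guess $H=2,4,8,\dots$ of the number of segments, ending with the first power of two that is at least $T^{1/3}$. Every run starts afresh. It takes $m,j,\rho$ from Lemma~\ref{lem:game} with $k=T$, lets $n$ be the least power of two with $n\ge T/H$, and sets
\[
L:=2\ln(2T),\quad K:=2^j,\quad n_0:=n/K^2,\quad
w:=\sqrt{L/n_0},\quad \sigma:=\sqrt{nL},\quad \tau:=\sigma/K.
\]
Here $\sigma$ is the noise scale of $n$ rounds, and $\tau$ is an amount of error that we can afford to leave uncancelled. We will use
\begin{equation}\label{eq:params}
K^6m^j\le H,\qquad L/w=\sqrt{n_0L}=\tau\le\rho\sigma,\qquad nw=K\sigma .
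\end{equation}
Since $H\le2T^{1/3}$, we have $n_0\ge T/H^{4/3}=\Omega(T^{5/9})$. We may assume that $T$ is large, so that $n_0\ge2$, $w\le1/5$, and $\tau\ge2$.

A run consists of \emph{phases}, built from the four steps below. Each step has a \emph{guard}, which is checked after every round. If a guard fails, the phase is \emph{aborted} and the next phase begins.

\paragraph{Probe.}
Predict $0$ for one round. Then, for $b=1,2,4,\dots,n_0/2$, compute the average of the last $b$ outcomes and predict it for $b$ rounds. Each of these stretches is a new account. The guard is that their absolute balances sum to at most $6\tau$. At the end, let $\bar y$ be the average of the $n_0$ outcomes. The \emph{cell} of the phase is an integer $x$ nearest to $\bar y/w$, so $0\le x<T$.

\medskip
The run maintains several record games. Let $v$ be the total number of moves made so far at cell $x$ in all of them. If $v=K^6$, the cell is \emph{crowded}. Otherwise the phase uses the current game with label $(v,\,x\bmod7)$. A new game with that label is started if there is none, or if the current one already has $m^j$ moves. In particular, any two moves in one game have cells that differ by at least $7$.

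\paragraph{Erase.}
Consider the open deposit accounts of this game, which were created by the next step in earlier phases. Select those with positive balance and cell above $x$, and those with negative balance and cell below $x$. For each in turn, predict its value and add the rounds to it until its balance vanishes or changes sign. Then \emph{close} it. The guard is that its absolute balance has grown by at most $\tau$ since this attempt began.

\paragraph{Deposit.}
Make the move $x$ in the game, and let $\lambda\in[1/K,K]$ be the reply from Lemma~\ref{lem:game}. For each power of two $b$ with $n_0\le b\le n/2$, in increasing order, let $\hat q$ be the average of the last $b$ outcomes, projected onto $[(x-2)w,(x+2)w]$. Open a new account and predict, for $b$ rounds,
\[
\hat q-\sqrt{L/b}-\lambda\sqrt{L/n}\quad\text{if }\lambda\ge1,
\qquad
\hat q+\sqrt{L/b}+\lambda^{-1}\sqrt{L/n}\quad\text{if }\lambda<1.
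\]
The guard is that its balance lies in $[-4\sigma/\lambda,\,4\sigma\lambda]$. A move creates at most $2j$ accounts, all with values in $[(x-4)w,(x+4)w]$.

\paragraph{Mix.}
A crowded cell keeps one account for each point $p$ of the grid of spacing $w/K^2$ on $[(x-3)w,(x+3)w]$. Put $\phi(z):=\sqrt{z^2+K^6\sigma^2}$. Let $g_p\in[-1,1]$ be $\phi'$ evaluated at the balance of account $p$ at the start of this step. Play for $n$ rounds, adding each round to the account of its prediction, according to the first case that applies.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the top grid point $p$ has $g_p\ge0$, predict it throughout.
\item If the bottom grid point $p$ has $g_p\le0$, predict it throughout.
\item Otherwise choose adjacent points $p<p'$ with $g_p>0\ge g_{p'}$. Predict $p$ when the sum of $g_{p_t}$ over the earlier rounds of this step is nonpositive, and predict $p'$ otherwise.
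\end{enumerate}
Let $\Delta_p$ be the change in the balance of $p$ during the step. The guard is $|\Delta_p|\le6K\sigma$ for all $p$. In cases (i) and (ii) it also requires $g_p\Delta_p\le\tau$.

\medskip
\begin{algorithm}[H]
\SetAlgoNoLine
\For{$H=2,4,\dots,2^{\lceil(\log T)/3\rceil}$}{
 \For{each of $2H$ phases, abandoning a phase as soon as a guard fails}{
  Probe, obtaining a cell $x$\;
  \eIf{$x$ is crowded}{Mix\;}{Erase, then Deposit\;}
 }
}
Predict $0$ on any remaining rounds\;
\caption{The steered forecaster (halted after round $T$)}
\label{alg}
\end{algorithm}
\medskip

All values lie in $[-1,2]$. Hence one round changes a balance by at most $2\le\tau$, and a guard can be overshot by at most this amount.

\section{Why the Algorithm Works: One Halving per Level}

This section is informal and ignores logarithmic factors.

\paragraph{Step 1: An offset trades one sign of error for the other.}
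Suppose that we predict $\lambda/\sqrt n$ below the mean for up to $n$ rounds, where $\lambda\ge1$. The balance is a random walk with upward drift. It stays between $-\sqrt n/\lambda$ and $\lambda\sqrt n$, so these bounds hold whenever Nature ends the segment. A positive balance can be erased once the mean falls below the predicted value, and a negative one once the mean rises above it. What remains is $\sqrt n$ times the payoff of the record game.

\paragraph{Step 2: Learning a threshold halves the payoff.}
The low records lie below the high records, so a threshold separates them. Suppose that an online learner assigns probabilities $a$ and $b=1-a$ to the current cell being below or above this threshold. If its regret is small, we can charge the move $\lambda a+b/\lambda$. The best weight makes this $2\sqrt{ab}\le1$, half the cost of paying for both sides.

\paragraph{Step 3: Halvings multiply.}
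A record of the whole sequence is a record of each block of moves that contains it. We run learners on blocks of lengths $m,m^2,\dots,m^j$ and multiply their probabilities. The charge becomes $2\prod_i\sqrt{a_ib_i}\le2^{1-j}$. Each learner makes $m$ updates, so $m$ must exceed the number of bits in its threshold.

\paragraph{Step 4: The levels share the bits.}
Learning all $\log k$ bits at every level would force $m\ge\log k$, which saves no power of $T$. Our learners instead learn only $M$ bits, relative to the range of their own block. Apart from three sub-blocks, they miss a record only if its distance from the edge of that range jumps by a factor $2^M$ between consecutive levels. This happens at most $(\log k)/M$ times. Thus $m$ need only be slightly larger than $(\log k)/j$, which is also the length of the binary searches that Nature can afford to nest $j$ deep.

\section{Main Theorems and Corollaries}

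\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg} is deterministic and uses polynomially many arithmetic operations. Against any strategy of Nature, the following holds with probability at least $1-1/T$. For every $2\le J\le T^{1/3}$ such that the realized means have at most $J$ segments,
\[
\Cal(T)\le C(\log T)^3\,\sqrt{JT}\;J^{-\psi(T,J)},
\]
where $C$ is an absolute constant.
\end{theorem}

Because $\Cal(T)\le T$, the same bound plus one holds for $\V(T,J)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $J\ge2$ and $u=u(T,J)\ge u_0$. For every randomized forecaster there is a fixed sequence of means with at most $J$ segments such that, for independent Bernoulli outcomes,
\[
\E[\Cal(T)]\ge c\,\sqrt{JT}\;J^{-1/(u+\log u-5)},
\]
where $c>0$ is an absolute constant. This holds even if $\mu_t$ is revealed before the prediction in round $t$.
\end{theorem}

For $u\ge u_0$, the denominators in the two exponents are $u+7\log u$ and $u+\log u-5$. They agree in their leading term and in the order of their second term. Table~\ref{tab} lists several regimes.

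\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Number of segments} & \textbf{Minimax error $\V(T,J)$}\\
\midrule
$\log J=O((\log\log T)^2)$ & $\widetilde\Theta(\sqrt{JT})$\\
$\log J=(\log\log T)^b$, $b>2$ & $\sqrt{JT}\cdot2^{-(1+o(1))(\log\log T)^{b-1}}$\\
$\log J=(\log T)^b$, $0<b<1$ & $\sqrt{JT}\cdot J^{-(1+o(1))/((1-b)\log\log T)}$\\
$J=T^a$, small fixed $a>0$ & $\sqrt{JT}\cdot J^{-1/(\log(1/a)+\Theta(\log\log(1/a)))}$\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorems~\ref{thm:upper} and~\ref{thm:lower}. In every row the previous upper bound is $\widetilde O(\sqrt{JT})$.}
\label{tab}
\end{table}

\begin{corollary}[When $\sqrt{JT}$ is optimal]\label{cor:threshold}
Let $2\le J=J(T)\le T^{1/3}$. Then $\V(T,J)\ge\sqrt{JT}/(\log T)^{O(1)}$ if and only if $\log J=O((\log\log T)^2)$.
\end{corollary}

\begin{corollary}[Polynomially many segments]\label{cor:poly}
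For every $a\in(0,1/3]$ there is $\delta>0$ with $\V(T,\lfloor T^a\rfloor)=O(T^{(1+a)/2-\delta})$. However, for no $\beta<1/2$ does $\V(T,J)=\widetilde O(J^\beta\sqrt T)$ hold for all $J\le T^{1/3}$.
\end{corollary}

We have not optimized $u_0$, and the theorems do not identify the exact exponent for a fixed $a$. For $a$ near $1/3$, the unrestricted bound of \cite{noarov} is stronger than Theorem~\ref{thm:upper}.

\section{Proof of the Upper Bound}

\paragraph{Proof Overview.}
We first prove Lemma~\ref{lem:game}. We then show that a phase is aborted only if the mean changes during it, so the guess never exceeds $2J$. Finally, we bound the deposit accounts by the payoffs of the games, and the accounts of crowded cells by a potential argument.

\subsection{Halving the Payoff at Every Level}\label{sec:game}

Fix $\eps\in(0,1)$ and integers $M\ge1$, $m\ge2$, $j\ge0$ with
\begin{equation}\label{eq:cond}
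\eps^3m\ge M+\ln m+6 .
\end{equation}
Consider a sequence of at most $m^j$ moves. For $0\le i\le j$, cut it into consecutive \emph{level-$i$ blocks} of length $m^i$; the last one may be shorter. The \emph{children} of a level-$i$ block are the at most $m$ blocks of level $i-1$ inside it. Let $S_i(s)$ be the level-$i$ block containing $s$, and put
\[
d_i^-(s):=1+x_s-\min_{s'\in S_i(s)}x_{s'},\qquad
d_i^+(s):=1+\max_{s'\in S_i(s)}x_{s'}-x_s .
\]
For $i\ge1$, call $s$ \emph{visibly low at level $i$} if it is a low record of the block $S_i(s)$ and $d^-_{i-1}(s)\ge2^{-M}d^-_i(s)$. Define \emph{visibly high} in the same way, using high records and $d^+$. Both properties depend only on the cells in $S_i(s)$.

\begin{lemma}[Records are usually visible]\label{lem:visible}
A low record of the whole sequence is visibly low at all but at most $(\log k)/M$ of the levels $1,\dots,j$. The analogous statement holds for high records.
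\end{lemma}
\begin{proof}
Such a move is a low record of each of its blocks. Moreover $1=d_0^-(s)\le\dots\le d_j^-(s)\le k$, and this sequence grows by a factor greater than $2^M$ at each level where $s$ is not visibly low.
\end{proof}

For a block $S$ of level $i\ge1$, we define \emph{experts} that label its moves online. An expert is a triple $e=(c,\varsigma,h)$ with $c\in[m]$, $\varsigma\in\{\text{low},\text{high}\}$ and $h\in\{0,\dots,2^{M+1}\}$. In the children before the $c$th, it always says $\varsigma$. From the $c$th child on, it labels move $s$ low exactly when
\begin{equation}\label{eq:expert}
x_s<\underline x-1+h\,2^{-M-1}(\overline x-\underline x+2).
\end{equation}
Here $\underline x$ and $\overline x$ are the smallest and largest cells of $S$ up to and including move $s$. There are $N\le m2^{M+3}$ experts.

\begin{lemma}[One expert labels the visible moves]\label{lem:expert}
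For every block $S$ of level $i\ge1$ there is an expert with the following property. Outside at most three children of $S$, it labels every move that is visibly low at level $i$ as low, and every move that is visibly high at level $i$ as high.
\end{lemma}
\begin{proof}
The experts with $c=1$ and $h\in\{0,2^{M+1}\}$ give the two constant labelings. We may therefore assume that both kinds of visible move occur. Let $s^-$ be the last visibly low move and $s^+$ the last visibly high move. Comparing each with the last move of $S$ gives $x_{s^-}\le x_{s^+}$.

Let $z^-$ be the smallest cell in the child containing $s^-$, and let $z^+$ be the largest cell in the child containing $s^+$. Let $\underline x,\overline x$ now denote the extremes of all of $S$. The open interval $(z^--1,z^++1)$ lies within $(\underline x-1,\overline x+1)$. Its length is
\[
d^-_{i-1}(s^-)+(x_{s^+}-x_{s^-})+d^+_{i-1}(s^+)
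\ge2^{-M}\bigl(d^-_i(s^-)+(x_{s^+}-x_{s^-})+d^+_i(s^+)\bigr)
=2^{-M}(\overline x-\underline x+2).
\]
Hence it contains the right side of \eqref{eq:expert} for some $h$. Call this number $z$. A visibly low move outside the child of $s^-$ lies in an earlier child. Being a low record, it has cell at most $z^--1<z$. Likewise, a visibly high move outside the child of $s^+$ has cell greater than $z$.

Let $s_0$ be the first move by which both $\underline x$ and $\overline x$ have appeared, and let $c$ index its child. If $x_{s_0}=\underline x$, no low record precedes $s_0$, and we take $\varsigma=\text{high}$. Otherwise $x_{s_0}=\overline x$, no high record precedes $s_0$, and we take $\varsigma=\text{low}$. The expert $(c,\varsigma,h)$ is correct on the visible moves before child $c$, and it uses the threshold $z$ after child $c$. The exceptional children are those of $s^-$, $s^+$ and $s_0$.
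\end{proof}

\paragraph{The player.}
Write $(\alpha_s(e),\beta_s(e))=(1,\eps)$ if expert $e$ labels $s$ low, and $(\eps,1)$ otherwise. Each block of level $i\ge1$ keeps a distribution over its experts. The distribution starts uniform and equals $\pi_c$ throughout the $c$th child $S^c$. For $s\in S^c$ let
\[
a_{i,s}:=\E_{e\sim\pi_c}\alpha_s(e),\qquad b_{i,s}:=\E_{e\sim\pi_c}\beta_s(e).
\]
These lie in $[\eps,1]$ and sum to $1+\eps$. The player replies with
\[
\lambda_s:=\prod_{i=1}^j\sqrt{b_{i,s}/a_{i,s}} .
\]

To define the updates, let $\alpha^*_{i,s}$ be $1$ if $s$ is visibly low at level $i$, and $\eps$ otherwise. Define $\beta^*_{i,s}$ likewise for visibly high moves. For $0\le i\le j$ put
\[
A_{i,s}:=\lambda_s\prod_{l=1}^{i}\alpha^*_{l,s}\prod_{l=i+1}^{j}a_{l,s},\qquad
B_{i,s}:=\lambda_s^{-1}\prod_{l=1}^{i}\beta^*_{l,s}\prod_{l=i+1}^{j}b_{l,s},\qquad
U_i:=2\Bigl(\frac{1+\eps}2\Bigr)^{j}\bigl((1+2\eps)m\bigr)^i .
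\]
When the child $S^c$ of a level-$i$ block is complete, the quantities $A_{i-1,s}$ and $B_{i-1,s}$ are known for $s\in S^c$. The block then updates by
\[
G_c(e):=\sum_{s\in S^c}\Bigl(A_{i-1,s}\frac{\alpha_s(e)}{a_{i,s}}+B_{i-1,s}\frac{\beta_s(e)}{b_{i,s}}\Bigr),
\qquad
\pi_{c+1}(e)\propto\pi_c(e)\exp\bigl(\eps^2G_c(e)/U_{i-1}\bigr).
\]
For an incomplete last child we use the same definitions, but only in the analysis.

\begin{lemma}[Nested exponential weights]\label{lem:nested}
Under \eqref{eq:cond}, the payoff of any sequence of at most $m^j$ moves is at most
\[
2e^{3\eps j}\,\eps^{-(\log k)/M}\,(m/2)^j .
\]
\end{lemma}
\begin{proof}
Write $Y_i(S):=\sum_{s\in S}(A_{i,s}+B_{i,s})$. We show by induction that $Y_i(S)\le U_i$ for every level-$i$ block $S$. For $i=0$, the choice of $\lambda_s$ gives
\[
A_{0,s}+B_{0,s}=2\prod_{l=1}^j\sqrt{a_{l,s}b_{l,s}}\le U_0 .
\]
Let $S$ have level $i\ge1$. By induction, $\E_{e\sim\pi_c}G_c(e)=Y_{i-1}(S^c)\le U_{i-1}$. Since $a_{i,s},b_{i,s}\ge\eps$, both $G_c(e)$ and $Y_i(S^c)$ lie in $[0,U_{i-1}/\eps]$. The exponent in the update thus lies in $[0,\eps]$, where $\exp(z)\le1+(1+\eps)z$. Each normalizing constant is therefore at most $\exp((1+\eps)\eps^2)$. The final probability of an expert is at most one, so
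\[
\sum_cG_c(e)\le U_{i-1}\bigl((1+\eps)m+\eps^{-2}\ln N\bigr)\qquad\text{for every }e .
\]
Take the expert from Lemma~\ref{lem:expert}. On a child that is not exceptional we have $\alpha^*_{i,s}\le\alpha_s(e)$ and $\beta^*_{i,s}\le\beta_s(e)$, hence $Y_i(S^c)\le G_c(e)$. Using $\ln N\le\ln m+M+3$ and \eqref{eq:cond},
\[
Y_i(S)\le U_{i-1}\bigl((1+\eps)m+\eps^{-2}\ln N+3/\eps\bigr)\le(1+2\eps)mU_{i-1}=U_i .
\]

By Lemma~\ref{lem:visible}, every low record has $A_{j,s}\ge\eps^{(\log k)/M}\lambda_s$, and every high record has $B_{j,s}\ge\eps^{(\log k)/M}\lambda_s^{-1}$. The payoff is thus at most $\eps^{-(\log k)/M}U_j$. Finally, $(1+\eps)(1+2\eps)\le e^{3\eps}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Write $\ell=\log H$, so that $\log k\le2^{\bar u}\ell$. Take $\eps=1/\bar u$ and $M=\min\{\lceil2^{\bar u}\bar u^2\rceil,\lceil\log k\rceil\}$. Then $\eps^3m\ge2\cdot2^{\bar u}\bar u^2$, so \eqref{eq:cond} holds when $u_0$ is large. Each of the $j$ active blocks has $O(mk)$ experts, which gives the running time.

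Run the player above, but clip the announced weight to $[2^{-j},2^j]$. Clipping raises each of $\lambda_s$ and $\lambda_s^{-1}$ by at most $2^{-j}$. By Lemma~\ref{lem:nested}, the payoff is at most $\rho'm^j$, where
\[
\rho':=4\cdot2^{-j}e^{3\eps j}\eps^{-(\log k)/M}\ge2^{-j}.
\]
We have $(\log k)/M\le\ell/\bar u^2+1$ and $\ell/(\bar u+5\log\bar u+8)-1\le j\le\ell/\bar u$. Hence
\[
\log\rho'\le3+\log\bar u-\ell\Bigl(\frac1{\bar u+5\log\bar u+8}-\frac{5+\log\bar u}{\bar u^2}\Bigr).
\]
As $\bar u\to\infty$, the expression in parentheses is $1/\bar u-(6+o(1))(\log\bar u)/\bar u^2$. It therefore exceeds $1/(\bar u+7\log\bar u)$ when $u_0$ is large, and $\rho'\le\rho$.
\end{proof}

\subsection{From the Game to Calibration}

Consider four sequences of multipliers $\xi_t\in[-1,1]$. The first is constantly $1$. The other three vanish outside the rounds of case (iii) of Mix. On those rounds they equal $\mathbf 1[p_t=p]$, $\mathbf 1[p_t=p']$ and $g_{p_t}$, respectively. Let $\cE$ be the event that, for all four sequences and all intervals $I\subseteq[T]$,
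\[
\Bigl|\sum_{t\in I}\xi_t(y_t-\mu_t)\Bigr|\le\sqrt{|I|L}.
\]
The forecaster is deterministic, so each summand is a martingale difference confined to a predictable interval of length at most one. The Azuma--Hoeffding inequality gives $\Pr(\cE^c)\le8T^2e^{-2L}\le1/T$.

On $\cE$, if $\mu_t=q$ throughout an interval $I$ and $p\ge q+\delta$ with $\delta>0$, then
\begin{equation}\label{eq:drift}
\sum_{t\in I}(y_t-p)\le\sqrt{|I|L}-\delta|I|\le\frac L{4\delta}.
\end{equation}
Symmetrically, the sum is at least $-L/(4\delta)$ if $p\le q-\delta$.

\begin{lemma}[Stationary phases are not aborted]\label{lem:guards}
On $\cE$, no guard fails in a phase during which the mean is constant. If the means have at most $J$ segments, then a run with $H\ge J$ reaches round $T$.
\end{lemma}
\begin{proof}[Proof Sketch]
The probe locates the mean to within $2w$ of $xw$. Each remaining guard then follows from $\cE$ and \eqref{eq:drift}. The full verification is in Appendix~\ref{app:guards}.
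\end{proof}

\begin{lemma}[Probe and deposit accounts]\label{lem:light}
At the end of any run, the absolute balances of its probe and deposit accounts sum to $O((j+1)\rho H\sigma)$.
\end{lemma}
\begin{proof}
There are at most $2H$ phases, and each probe contributes at most $7\tau$. There are at most $4jH$ deposit accounts, and each closed one contributes at most $2\le\tau$.

Consider an account that is still open, created by a move of weight $\lambda$. When its deposit ended, its balance was in $[-5\sigma/\lambda,5\sigma\lambda]$, because the overshoot is at most $\tau\le\sigma\min\{\lambda,1/\lambda\}$. Its sign has not changed since. Its magnitude has changed only through unfinished attempts to erase it. A phase has at most one unfinished attempt, which adds at most $2\tau$. These increases total at most $4H\tau$ over all accounts.

Suppose that the balance is positive. A move is made only after the preceding Erase step has finished. A later move at a smaller cell in the same game would therefore have closed the account. The cells of a game are distinct, so the move that created the account is a low record. Similarly, an open negative account belongs to a high record. Thus the deposited magnitudes of all open accounts sum to at most $2j\cdot5\sigma$ times the total payoff of the games.

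There are $7K^6$ labels, and each has at most one game with fewer than $m^j$ moves. By \eqref{eq:params}, the number of games is at most $7K^6+2H/m^j\le9H/m^j$. Lemma~\ref{lem:game} bounds their total payoff by $9\rho H$. Adding the contributions and using $\tau\le\rho\sigma$ proves the claim.
\end{proof}

\begin{lemma}[Crowded cells]\label{lem:crowded}
Suppose that $\cE$ holds and that the means have at most $J$ segments. At the end of any run, the absolute balances of its Mix accounts sum to $O(H\tau+\sqrt{TL}+J)$.
\end{lemma}
\begin{proof}
At most $2H/K^6$ cells become crowded, and each has at most $7K^2$ accounts. Let $\Phi$ be the sum of $\phi(\text{balance})$ over these accounts. Since $|z|\le\phi(z)$, it suffices to bound the final value of $\Phi$. Initially
\[
\Phi\le(2H/K^6)\cdot7K^2\cdot K^3\sigma=14H\tau .
\]
A Mix step, even an interrupted one, changes at most two balances, each by at most $7K\sigma$. Since $\phi''\le1/(K^3\sigma)$, it raises $\Phi$ by at most $\sum_pg_p\Delta_p+49\tau$. In cases (i) and (ii), the guard bounds the first-order term by $2\tau$. In case (iii), that term is
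\[
\sum_tg_{p_t}(y_t-\mu_t)+\sum_tg_{p_t}(\mu_t-p)+\sum_tg_{p_t}(p-p_t).
\]
On $\cE$, the first sums total at most $\sqrt{TL}$ over the run. The third sum is at most $nw/K^2=\tau$ per step.

For the second sum, the rule in case (iii) keeps the running sum of $g_{p_t}$ in $[-1,1]$. An interval of the step on which $\mu_t$ is constant therefore contributes at most $2|\mu_t-p|\le4$. The Mix steps of the run divide into at most $2H+J$ such intervals. Summing over at most $2H$ steps completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The running time follows from Lemma~\ref{lem:game}. Work on $\cE$, and suppose that the means have at most $J\le T^{1/3}$ segments. By Lemma~\ref{lem:guards}, every round belongs to a run with $H\le2J$. Since $H\sigma\le\sqrt{2HTL}$, Lemmas~\ref{lem:light} and~\ref{lem:crowded} bound the contribution of that run by
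\[
O\Bigl((j+1)\,\bar u(T,H)\sqrt{TL}\;H^{1/2-\psi(T,H)}\Bigr).
\]
This expression absorbs the terms $\sqrt{TL}$ and $J$.

Put $F(\ell):=\ell\bigl(\tfrac12-\psi(T,2^\ell)\bigr)$. The derivative of $\bar u(T,2^\ell)$ in $\ell$ is either $0$ or $-1/(\ell\ln2)$. So $F$ is continuous and piecewise differentiable, with $F'=\frac12-O(1/u_0)\in[0,1]$. Consequently $F(\log H)\le F(\log J)+1$ for all $H\le2J$. There are $O(\log T)$ runs, and $j=O(\log T)$ and $\bar u=O(\log\log T)$ in each. Summing over the runs proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\log J=O((\log\log T)^2)$, then $u\sim\log\log T$ and $J^{1/u}=(\log T)^{O(1)}$. Theorem~\ref{thm:lower} gives the claim. Otherwise $\log J/(\log\log T)^2\to\infty$ along a subsequence. Since $1/\psi(T,J)=O(\log\log T)$, the saving $J^{\psi(T,J)}$ in Theorem~\ref{thm:upper} exceeds every power of $\log T$ along it.
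\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For $J=\lfloor T^a\rfloor$ we have $u\to\log(1/a)$, so $\psi(T,J)$ tends to a positive constant. This gives the first claim. For the second, choose $a$ with $\log(1/a)>\max\{u_0,(1/2-\beta)^{-1}\}$ and apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Tightness of the Dependence on the Number of Segments}

\subsection{The Nested Binary Search Instance}

The following construction is a randomized form of the recursion in \cite{qv}. The survival property is of the kind used in \cite{dagan}.

\begin{definition}[Two-sided sequence]
A random sequence $X_1,\dots,X_r$ of distinct cells is \emph{$\theta$-two-sided} if the following holds for every $s$. Given $X_1,\dots,X_s$, move $s$ is a low record with probability at least $\theta$, and it is a high record with probability at least $\theta$.
\end{definition}

\begin{lemma}[Nested binary search]\label{lem:search}
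If $r\le m^j$, there is a $2^{-j}$-two-sided sequence of length $r$ on $2^{mj}$ cells.
\end{lemma}
\begin{proof}
A random binary search starts at $Z_1=2^{m-1}$ and takes steps $Z_{i+1}=Z_i\pm2^{m-1-i}$ for $1\le i<m$, with independent fair signs. It stays in $\{1,\dots,2^m-1\}$. Each step is longer than all later steps combined. Hence all values after $Z_i$ lie strictly on the side chosen by the next sign.

Take an independent search $Z^\omega$ for every word $\omega$ over $[m]$ of length less than $j$. List the words $(i_1,\dots,i_j)\in[m]^j$ in lexicographic order. Give such a word the cell whose $l$th most significant digit in base $2^m$ is $Z^{(i_1,\dots,i_{l-1})}_{i_l}$. These cells are distinct.

At a given word, each level $l$ with $i_l<m$ has a next sign. These signs, at most $j$ in number, are independent of the cells so far. If all are positive, every later cell is larger. If all are negative, every later cell is smaller. Keeping only the first $r$ cells preserves both conclusions.
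\end{proof}

\subsection{Tightness of Calibration Error}

\begin{lemma}[From two-sided sequences to calibration]\label{lem:embed}
Suppose that there is a $\theta$-two-sided sequence of length $r$ on $k$ cells, and that $kr^5\le10^{-7}\sqrt T$. Then every forecaster, even one that is told the current mean, has $\E[\Cal(T)]\ge\theta\sqrt{rT}/60$ on independent Bernoulli outcomes with some fixed sequence of means having at most $r$ segments.
\end{lemma}
\begin{proof}[Proof Sketch]
Each move becomes a segment whose mean is random within an interval representing its cell. The segment leaves error $\Omega(\sqrt{T/r})$ in that interval. Whichever sign this error has, it survives with probability at least $\theta$. The full proof is in Appendix~\ref{app:embed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\log T=2^u\log J$. As $u_0$ is large, $T$ is large and $J\le T^{1/100}$. Lemma~\ref{lem:embed} therefore applies whenever $r\le J$ and $\log k\le(\log T)/10$.

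If $J\le2^{10}$, use $r=k=\theta=1$. If $2^{10}<J\le2^u$, use Lemma~\ref{lem:search} with $r=m=J$ and $j=1$. Then $\log k=J\le2^u\le(\log T)/10$. In both cases the error is $\Omega(\sqrt{JT})$.

If $J>2^u$, take $r=J$, $m=\lfloor2^uu/20\rfloor$ and $j=\lceil\log J/\log m\rceil$. Then $\log m\ge u+\log u-5\ge u$, so $j\le2(\log J)/u$. It follows that $\log k=mj\le(\log T)/10$. Finally, $\theta=2^{-j}\ge\frac12J^{-1/(u+\log u-5)}$.
\end{proof}

The same arguments apply to sign preservation with reuse \cite{dagan}. In each move of that game, a pointer picks an empty cell. A labeler may then remove minus signs to its left and plus signs to its right, and must place a sign in it. Let $\mathrm{opt}(k,r)$ be the number of final signs that the pointer can force with $k$ cells and at most $r$ moves.

\begin{corollary}[Sign preservation with few moves]
If $r\ge2$ and $u=u(k,r)\ge u_0$, then
\[
\tfrac12\,r^{1-1/(u+\log u-5)}\le\mathrm{opt}(k,r)\le16u\,r^{1-1/(u+7\log u)}.
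\]
\end{corollary}
\begin{proof}
A $\theta$-two-sided sequence leaves at least $\theta r$ signs in expectation. If $r\le2^u$, use Lemma~\ref{lem:search} with $m=r$ and $j=1$. Otherwise use the parameters of the last case above, with $(k,r)$ in place of $(T,J)$.

For the upper bound, run the player of Lemma~\ref{lem:game} with $H=r$, restarting every $m^j\le r$ moves. The total payoff is at most $2\rho r$. The labeler removes every eligible sign, and places a plus exactly when $\lambda_s\ge1$. A surviving plus is a low record and a surviving minus is a high record. Each contributes at least one to the payoff.
\end{proof}

\appendix

\section{Stationary Phases Are Not Aborted (Lemma~\ref{lem:guards})}\label{app:guards}

\begin{proof}
Suppose that $\mu_t=q$ on all rounds of the phase. Whenever the algorithm averages the last $b$ outcomes, the phase has already lasted at least $b$ rounds. On $\cE$, the average is therefore within $\sqrt{L/b}$ of $q$. The estimates below hold after every round.

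\emph{Probe.} The account of length $b$ has absolute balance at most $2\sqrt{bL}$. Including the first round, the total is at most $1+2\sqrt{n_0L}/(\sqrt2-1)\le6\tau$. At the end $|\bar y-q|\le w$, so $q\in[(x-2)w,(x+2)w]$.

\emph{Erase.} A selected positive account has cell at least $x+7$, so its value is at least $(x+3)w\ge q+w$. By \eqref{eq:drift}, its balance grows by at most $L/(4w)=\tau/4$ during the attempt. On closing, its magnitude is at most $2\le\tau$. Negative accounts are symmetric.

\emph{Deposit.} Projection does not move the average away from $q$. If $\lambda\ge1$, the value $p$ satisfies
\[
\lambda\sqrt{L/n}\le q-p\le2\sqrt{L/b}+\lambda\sqrt{L/n}.
\]
By the symmetric form of \eqref{eq:drift}, the balance is at least $-\sigma/(4\lambda)$. It is at most $\sqrt{bL}+b(q-p)\le3\sigma+\lambda\sigma\le4\lambda\sigma$. The case $\lambda<1$ is symmetric.

\emph{Mix.} Every grid point is within $5w$ of $q$. Using the constant and indicator multipliers in $\cE$, we get $|\Delta_p|\le5nw+\sigma\le6K\sigma$. In case (i) we have $p\ge q+w$ and $0\le g_p\le1$, so \eqref{eq:drift} gives $g_p\Delta_p\le\tau/4$. Case (ii) is symmetric.

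Thus at most $J-1$ phases are aborted. A completed phase lasts at least $n\ge T/H$ rounds, because Probe and Deposit together take $n$ rounds, as does Mix. If a run with $H\ge J$ used all of its $2H$ phases before round $T$, it would contain at least $H+1$ completed phases. These would take more than $T$ rounds, which is impossible.
\end{proof}

\section{From Two-Sided Sequences to Calibration (Lemma~\ref{lem:embed})}\label{app:embed}

\begin{proof}
Let $n=\lfloor T/r\rfloor\ge T/(2r)$, and divide $[T]$ into $r$ consecutive epochs of length $n$ or $n+1$. The hypothesis gives
\begin{equation}\label{eq:room}
kr^4\le2\cdot10^{-7}\sqrt n .
\end{equation}
Partition $[1/4,3/4)$ into consecutive intervals $I_0,\dots,I_{k-1}$ of length $1/(2k)$. In the \emph{full experiment}, we draw the two-sided sequence $X_1,\dots,X_r$. We then draw each $q_s$ independently and uniformly from the middle third of $I_{X_s}$. The outcomes in epoch $s$ are independent Bernoulli variables with mean $q_s$.

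Nature runs the full experiment with probability $1/2$. Otherwise it picks $s\in[r]$ and $b\in\{0,1\}$ uniformly, runs the first $s$ epochs, and uses mean $b$ afterwards. There are always at most $r$ segments. Let $W$ be the expected error under this mixture. By averaging over the mean sequence, it suffices to show $W\ge\theta r\sqrt n/40$. We may assume $W\le r\sqrt n$.

All expectations below refer to the full experiment. Let $R_s(p)$ be the sum of $y_t-p$ over the rounds with $p_t=p$ in the first $s$ epochs. Write $\|R\|_A=\sum_{p\in A}|R(p)|$ and $\|R\|=\|R\|_{[0,1]}$.

\textbf{Step 1: Intermediate errors are bounded.}
Positive balances cannot decrease while all outcomes are $1$, and negative balances cannot increase while all outcomes are $0$. Hence $W\ge\frac1{4r}\sum_s\E\|R_s\|$, which gives
\[
\sum_{s=1}^r\E\|R_s\|\le Q:=4r^2\sqrt n .
\]

\textbf{Step 2: Each epoch leaves error in its own interval.}
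We separate bias from noise, as in \cite{collina}. Fix $s$, and put $q=q_s$ and $\Delta=R_s-R_{s-1}$. Sums over $t$ range over epoch $s$. For any set $A$ determined by $q$,
\begin{equation}\label{eq:bias}
\E\|\Delta\|_A\ge\E\sum_{p\in A}\operatorname{sgn}(q-p)\Delta(p)=\E\sum_{t:p_t\in A}|q-p_t| .
\end{equation}
Taking $A=[0,1]$ gives $\E\sum_t|q-p_t|\le Q$. Now let $A=[q-h,q+h]$, where $h=100Q/n=400r^2/\sqrt n$. The expected number of predictions outside $A$ is at most $n/100$. By \eqref{eq:room} we have $h\le1/(6k)$, so $A\subseteq I_{X_s}$.

Given $q$, the sum $S=\sum_t(y_t-q)$ has variance $v\ge3n/16\ge1$ and fourth moment at most $3v^2+v\le4v^2$. H\"older's inequality gives $\E[|S|\mid q]\ge\sqrt v/2\ge\sqrt n/5$. The part of $S$ from rounds with $p_t\notin A$ is a martingale sum with second moment at most $n/400$. Therefore
\[
\frac{\sqrt n}5-\frac{\sqrt n}{20}
\le\E\Bigl|\sum_{t:p_t\in A}(y_t-q)\Bigr|
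\le\E\|\Delta\|_A+\E\sum_{t:p_t\in A}|q-p_t|
\le2\,\E\|\Delta\|_A ,
\]
where the last step is \eqref{eq:bias}. So $\E\|\Delta\|_A\ge3\sqrt n/40$.

Given $X_s$ and $R_{s-1}$, the mean $q$ is uniform on an interval of length $1/(6k)$. A fixed value thus lies in $A$ with probability at most $12kh$. By \eqref{eq:room},
\[
\E\|R_{s-1}\|_A\le12khQ=19200\,kr^4\le\sqrt n/40 .
\]
The triangle inequality now gives $\E\|R_s\|_{I_{X_s}}\ge\sqrt n/20$.

\textbf{Step 3: A $\theta$ fraction survives.}
Condition on everything through epoch $s$. Let $P^+$ and $P^-$ be the sets of $p\in I_{X_s}$ with $R_s(p)>0$ and $R_s(p)<0$, respectively. Given $X_1,\dots,X_s$, the future cells are independent of this history. So with conditional probability at least $\theta$, all later means lie above $I_{X_s}$.

For any such sequence of later means, every later prediction in $P^+$ adds a term of nonnegative conditional mean to its balance. Hence the conditional expectation of $\|R_r\|_{P^+}$ is at least $\theta\|R_s\|_{P^+}$. The same holds for $P^-$, using the event that all later means lie below $I_{X_s}$. Adding the two bounds and applying Step 2,
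\[
\E\|R_r\|_{I_{X_s}}\ge\theta\sqrt n/20 .
\]
The intervals $I_{X_s}$ are disjoint, so $W\ge\frac12\E\|R_r\|\ge\theta r\sqrt n/40\ge\theta\sqrt{rT}/60$.
\end{proof}

\end{document}
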